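# The Hidden Entropy of Shallow Stochastic Feedforward Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much randomness the hidden layer of a shallow binary stochastic feedforward network must generate to approximate a Markov kernel, when its width is unrestricted. For $n$ output units and fixed total variation error $\varepsilon\in(0,1)$, the worst case is $n\ln(1/\varepsilon)+O(\log n)$ bits of entropy. For arbitrarily good approximation it is $\frac{\ln 2}{2}n^2+O(n\log n)$ bits, and most kernels need this amount. Order $n^2$ is also needed for the uniform distribution on any asymptotically good code. With a second hidden layer, $n+O(\log n)$ bits always suffice.

## 1. Introduction

Feedforward networks of stochastic sigmoid units can approximate every distribution of binary vectors, and a series of works has bounded the depth that suffices (Sutskever and Hinton, 2008; Le Roux and Bengio, 2010; Montúfar and Ay, 2011). Strictly positive distributions can even be represented with finite weights (Smirnov, 2026). Montúfar (2015) showed that a single hidden layer of $2^{k-1}(2^n-1)$ units, followed by a fixed output layer, approximates every Markov kernel with $k\ge1$ input bits and $n$ output bits. Merkh and Montúfar (2019) treat shallow and deep architectures together.

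These works measure a network by its size. A stochastic network also consumes randomness. Its output units are independent given the hidden state, so any dependence among them, for a given input, comes from noise in the hidden layer. How much entropy does this layer need, if it may have as many units as we like? Since the output has only $n$ bits, one might expect about $n$ bits to be enough. We show that the answer is asymptotically $\frac{\ln2}{2}n^2$ bits. We also find the trade-off between entropy and accuracy, and a formula for individual targets with random or well separated supports. The upper bounds use a fixed output layer, while the lower bounds allow all weights to be tuned.

The closest quantity studied before is the common entropy of Kumar, Li and El Gamal (2014), a relative of Wyner's (1975) common information. It is the least entropy of an arbitrary latent variable that makes the outputs conditionally independent, and it never exceeds the entropy of the output. Parameter counting gives no bound for our problem, because any number of units can have arbitrarily small total entropy. To our knowledge, no superlinear lower bound was known. Our construction builds on the output layer of Montúfar (2015). Our treatment of codes follows a strategy that Lovett and Viola (2012) introduced for bounded-depth circuits.

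We fix notation in Section 2 and state the results in Section 3. Section 4 proves the upper bounds, and Section 5 the lower bounds. Section 6 discusses consequences and open questions.

## 2. Settings

Logarithms are natural, so entropies must be divided by $\ln 2$ to obtain bits. Throughout, $k\ge0$, $n\ge2$, $0\le\varepsilon<1$, and
$$\ell:=n\ln2,\qquad \tau:=\min\{\ell,\ln(1/\varepsilon)\}.$$
Implied constants are absolute unless a subscript indicates otherwise.

### 2.1 Probability Distributions and Markov Kernels

Let $\Delta_n$ be the simplex of distributions on $\{0,1\}^n$, with distance $\|q-q'\|=\max_A|q(A)-q'(A)|$. A Markov kernel $P\in\Delta_{k,n}$ has a row $P(\cdot|y)\in\Delta_n$ for each $y\in\{0,1\}^k$. The distance between two kernels is the largest distance between corresponding rows. We identify $\Delta_{0,n}$ with $\Delta_n$.

For $q\in\Delta_n$ and real $r\ge1$, let $q[r]:=\max\{q(B):|B|\le r\}$. Define
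$$\psi(s):=-\ln\min\{1,\;q[e^s]+\varepsilon\},\qquad \Psi_\varepsilon(q):=\int_0^\infty\psi(s)\,ds,$$
and put $\Psi_\varepsilon(P):=\max_y\Psi_\varepsilon(P(\cdot|y))$. The function $\psi$ is nonincreasing, is at most $\tau$, and vanishes for $s\ge\ell$. The uniform distribution on $\{0,1\}^n$ maximizes it pointwise.

If $q$ is uniform on $N$ points, then
$$\Big|\Psi_\varepsilon(q)-\int_0^{\ln N}\min\{u,\ln(1/\varepsilon)\}\,du\Big|\le2. \tag{1}$$
Indeed, for $s\le\ln N$, the difference $\psi(s)-\min\{\ln N-s,\ln(1/\varepsilon)\}$ is at most $s-\ln\lfloor e^s\rfloor\le2e^{-s}$ and at least $-e^{-|s-\ln(\varepsilon N)|}$. The last expression is read as $0$ if $\varepsilon=0$.

### 2.2 Feedforward Stochastic Networks

Let $\sigma(a)=1/(1+e^{-a})$. A unit is *active* when it is in state $1$.

**Definition 1.** The set $\mathrm F_{k,m}\subseteq\Delta_{k,m}$ consists of the kernels under which, given $y$, the $m$ units are independent and unit $j$ is active with probability $\sigma(v_j^\top y+c_j)$, for some $v_j\in\mathbb R^k$ and $c_j\in\mathbb R$. A *shallow network* is a pair $Q\in\overline{\mathrm F_{k,m}}$, $R\in\overline{\mathrm F_{m,n}}$. It computes
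$$(R\circ Q)(x|y)=\sum_zQ(z|y)R(x|z).$$

The bar denotes closure. Thus our lower bounds cover all finite weights, and our upper bounds can be approached arbitrarily closely with finite weights.

For real $M\ge0$, let $\mathcal N_M\subseteq\Delta_n$ be the set of distributions computed by shallow networks with no inputs and at most $M$ hidden units.

### 2.3 Hidden Entropy

Each row $p$ of $Q$ is a product distribution. If its activation probabilities are $p_1,\dots,p_m$, its entropy is
$$H(p)=\sum_jh(p_j),\qquad h(t)=-t\ln t-(1-t)\ln(1-t).$$
In bits, this is within two of the least expected number of fair coin flips needed to draw the hidden state (Knuth and Yao, 1976).

**Definition 2.** The *hidden entropy* of $P\in\Delta_{k,n}$ at accuracy $\varepsilon$ is
$$\mathcal H_\varepsilon(P):=\inf\Big\{\max_yH(Q(\cdot|y)):\ \|R\circ Q-P\|\le\varepsilon\Big\},$$
where the infimum runs over shallow networks of all widths.

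Noise in the output units is not charged. Fixing the input shows that $\mathcal H_\varepsilon(P)\ge\mathcal H_\varepsilon(P(\cdot|y))$ for every $y$.

A simple lower bound comes from the uniform distribution on strings of even weight (cf. Montúfar, 2013). A product distribution supported on these strings is a point mass. The output must therefore be a function of the hidden state, which gives $\mathcal H_0\ge(n-1)\ln2$.

### 2.4 Networks with Two Hidden Layers

The preceding argument applies to the joint entropy of any number of hidden layers. With two hidden layers it is essentially tight.

**Proposition 3.** *Every $P\in\Delta_{k,n}$ is computed, in the closure, by a network with two hidden layers in which the first has entropy at most $\ell+\ln n+4$ for every input, and all later units are deterministic.*

## 3. Results

We first give an upper bound for a fixed output layer. We then show that tuning the output layer does not improve its leading term, either in the worst case or for typical targets at high accuracy.

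### 3.1 Fixed Weights in the Second Layer

**Theorem 4.** *Let $m=(n+1)2^{k+n}$. There is an $R\in\overline{\mathrm F_{m,n}}$ with the following property. For all $P\in\Delta_{k,n}$ and all $\varepsilon$, some $Q\in\overline{\mathrm F_{k,m}}$ satisfies $\|R\circ Q-P\|\le\varepsilon$ and*
$$H(Q(\cdot|y))\le\Psi_\varepsilon(P(\cdot|y))+\tau\ln n+1\qquad\text{for all }y.$$

### 3.2 Changeable Weights in the Second Layer

Our main result determines the worst case at every accuracy.

**Theorem 5.** *For all $k$, $n$ and $\varepsilon$,*
$$\sup_{P\in\Delta_{k,n}}\mathcal H_\varepsilon(P)=\tau\ell-\tfrac12\tau^2+O(1+\tau\ln n).$$

For fixed $\varepsilon>0$, this amounts to $\ln(1/\varepsilon)$ hidden bits per output bit. For $\varepsilon\le2^{-n}$, the total is asymptotically $\frac{\ln2}{2}n^2$ bits. At high accuracy the worst case is also the typical case.

**Theorem 6.** *Let $P$ be uniformly distributed on the polytope $\Delta_{k,n}$. With probability at least $1-e^{-n^2}$,*
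$$\mathcal H_\varepsilon(P)=\tfrac12\ell^2+O(n\ln n)\qquad\text{for all }\varepsilon\le4^{-n}.$$

For many support sets, Theorem 4 is sharp for each target individually.

**Theorem 7.** *Let $S\subseteq\{0,1\}^n$. Each of the following conclusions holds simultaneously for all $\varepsilon$ and all kernels $P$ whose rows are supported on $S$.*

*(a) If $S$ is a uniformly random set of a given size $N\le2^n/n$, then with probability at least $1-e^{-n^2}$,*
$$\mathcal H_\varepsilon(P)=\Psi_\varepsilon(P)+O(1+\tau\ln n).$$

*(b) If distinct points of $S$ have Hamming distance at least $\delta n$, where $0<\delta\le1$, then*
$$\mathcal H_\varepsilon(P)\ge\tfrac15\delta^2\,\Psi_\varepsilon(P)-O(n\ln n).$$

*(c) If moreover $\delta>4/9$, then $\mathcal H_\varepsilon(P)=\Psi_\varepsilon(P)+O_\delta(n\ln n)$.*

By (1) and part (b), the uniform distribution on any code of constant rate and constant relative distance has $\mathcal H_0=\Theta(n^2)$. For $\delta>4/9$, the value is asymptotic to half the square of the entropy $\ln|S|$ of the target. Explicit codes of this kind exist (Alon et al., 1992).

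The number of nondeterministic hidden units is, in bits, the Rényi entropy of order $0$ of the hidden layer. The next statement places Shannon entropy at the transition from exponential to linear cost.

**Proposition 8.** *Fix $\alpha>0$ with $\alpha\ne1$, and let $q$ be uniformly distributed on $\Delta_n$. With probability at least $1-e^{-n^2}$, the infimum of $\frac1{1-\alpha}\ln\sum_zp(z)^\alpha$ over shallow networks with $R\circ p=q$ is*
$$2^{(1-\alpha)n+O_\alpha(\ln n)}\quad\text{if }\alpha<1,\qquad\qquad(1+o_\alpha(1))\,\frac{\alpha}{\alpha-1}\,\ell\quad\text{if }\alpha>1.$$

### 3.3 Outline of the Proof

- For the upper bound, each hidden unit carries an output string, and the last active unit prevails. If the strings are listed by decreasing probability, the $j$-th unit is active with probability at most $1/j$. The entropy is then at most $\sum_{j\le2^n}h(1/j)\sim\ell^2/2$.
- For the lower bounds, we condition on the silence of all units whose activation probability is below $e^{-s}$. In a network of entropy at most $n^2$, at most $n^2e^s$ units remain.
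- For the targets in question, such a small network can only be a mixture component of small weight. The conditioning event is therefore unlikely.
- The hidden entropy is at least the integral over $s$ of the negative log-probability of this event. There are order $n$ relevant scales, and at high accuracy a typical one contributes order $n$.

## 4. The Hidden Entropy for Fixed Weights in the Second Layer

The two lemmas of this section are variants of constructions of Montúfar (2015).

### 4.1 The First Layer

**Lemma 9.** *For every $y\in\{0,1\}^k$ and $t\in[0,1]$, some unit in $\overline{\mathrm F_{k,1}}$ is active with probability $t$ on input $y$ and is inactive on all other inputs.*

*Proof.* The Hamming distance $\operatorname{dist}(y,y')$ is affine in $y'$. For $0<t<1$, use the pre-activation $\sigma^{-1}(t)-c\operatorname{dist}(y,y')$ and let $c\to\infty$. The cases $t=0,1$ follow by closure. ∎

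### 4.2 The Second Layer

**Lemma 10.** *Give the hidden units labels $a_1,\dots,a_m\in\{0,1\}^n$.*

*(i) Some $R\in\overline{\mathrm F_{m,n}}$ maps every $z\neq0$ to the label of its last active unit.*

*(ii) Let $u_0,\dots,u_m\ge0$ sum to one, and activate the units independently with probabilities $p_j=u_j/(u_0+\dots+u_j)$, where $0/0=0$. Then unit $j$ is the last active one with probability $u_j$, and no unit is active with probability $u_0$.*

*Proof.* For (i), give unit $j$ the outgoing weights $c\,2^j(2a_j-\mathbf 1)$, and give each output unit the bias $-c$. Since $2^j>1+\sum_{1\le i<j}2^i$, the last active unit determines the sign of every pre-activation. Let $c\to\infty$. For (ii), the product $p_j\prod_{i>j}(1-p_i)$ telescopes to $u_j$. ∎

We have $h(t)\le t\ln(e/t)$, and the right-hand side is concave and increasing on $[0,1]$. Hence
$$\sum_{j=1}^Np_j\le\lambda\le1\quad\Longrightarrow\quad\sum_{j=1}^Nh(p_j)\le\lambda\ln(eN/\lambda). \tag{2}$$

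A fixed output layer cannot sort its labels by their target probabilities. We use several copies of each label to obtain an approximate ordering.

**Proof of Theorem 4.** Reserve one block of hidden units for each input. Divide each block into consecutive groups $0,1,\dots,n$, each containing one unit for every label in $\{0,1\}^n$. Let $R$ be given by Lemma 10(i). By Lemma 9, on input $y$ we can silence all other blocks and choose the activation probabilities in block $y$ freely. It suffices to treat one row $q$.

List the strings as $x_1,x_2,\dots$ by decreasing probability. Put
$$A_0=0,\qquad A_i=\min\{1,q[i]+\varepsilon\},\qquad q'(x_i)=A_i-A_{i-1}.$$
This moves mass from the tail of $q$ to its mode, as in Ho and Yeung (2010). Only $x_1$ can gain mass, and it gains at most $\varepsilon$, so $\|q'-q\|\le\varepsilon$.

Assign the mass $q'(x_i)$ to the unit with label $x_i$ in group $\lceil\log_2i\rceil$, and mass zero to all other units. Lemma 10(ii), with $u_0=0$, gives activation probabilities for which the output distribution is $q'$.

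Group $0$ is deterministic. Group $g\ge1$ has at most $2^{g-1}$ units of positive mass. Over this group, telescoping gives
$$\sum_jp_j\le\sum_j\ln\frac1{1-p_j}=\ln\frac{A_{2^g}}{A_{2^{g-1}}}=\psi((g-1)\ln2)-\psi(g\ln2)=:\lambda_g.$$
Here $\lambda_g\le\ln2$, because $q[2i]\le2q[i]$. By (2), the entropy of the block is at most
$$\ln2\sum_{g=1}^n(g-1)\lambda_g+\sum_{g=1}^n\lambda_g\ln(e/\lambda_g).$$
The first term equals $\ln2\sum_{g=1}^{n-1}\psi(g\ln2)$, which is at most $\Psi_\varepsilon(q)$ because $\psi$ is nonincreasing. Since $\sum_g\lambda_g=\psi(0)\le\tau$, concavity bounds the second term by $\psi(0)\ln(en/\psi(0))\le\tau\ln n+1$. ∎

**Proof of Proposition 3.** Let $b=n+\lceil\log_2(2n)\rceil$ and $t=2^{n-b}\le1/(2n)$. For each row $q$, there is a distribution $q_0$ with entries in $2^{-b}\mathbb Z$ and $(1-t)q_0\le q$, because
$$\sum_x2^{-b}\Big\lfloor\frac{2^bq(x)}{1-t}\Big\rfloor\ge\frac1{1-t}-t\ge1.$$

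The first hidden layer holds a copy of the input, $b$ fair coins, and a block of $2^n$ labeled units for each input, gated by Lemma 9. In the selected block, apply Lemma 10(ii) with $u_0=1-t$ and the entries of $q-(1-t)q_0$ as the remaining masses. The activation probabilities in this block sum to at most $t/(1-t)\le1/n$. By (2), the entropy of the layer is at most
$$b\ln2+\tfrac1n\ln(en2^n)\le\ell+\ln n+4.$$

We output the label of the last active unit in the block if there is one. Otherwise we use the fair coins to draw from $q_0$. The result has distribution $q$ and is a function of the first hidden layer. Any such function can be computed through a second hidden layer with one indicator unit for each state of the first. ∎

## 5. The Hidden Entropy for Changeable Weights in the Second Layer

For the lower bounds it suffices to consider a single row, computed as $\mu=R\circ p$ for a product distribution $p$. The substitution $z_j\mapsto1-z_j$ preserves $\overline{\mathrm F_{m,n}}$ and all entropies. We therefore assume that $p_j\le1/2$ for all $j$.

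### 5.1 Rarely Active Units

**Lemma 11.** *For $s\ge0$, let*
$$M(s)=|\{j:p_j\ge e^{-s}\}|,\qquad\Lambda(s)=\sum_{j:\,p_j<e^{-s}}\ln\frac1{1-p_j}.$$
*Then $\mu\ge e^{-\Lambda(s)}\nu_s$ entrywise for some $\nu_s\in\mathcal N_{M(s)}$. Moreover,*
$$M(s)\le e^sH(p)\qquad\text{and}\qquad\int_0^\infty\Lambda(s)\,ds\le H(p).$$

*Proof.* With probability $e^{-\Lambda(s)}$, all units with $p_j<e^{-s}$ are inactive. Let $\nu_s$ be the output distribution conditional on this event. By independence, it is computed by the network with those units deleted. This proves the first claim. The second follows from $h(t)\ge t$ on $[0,1/2]$.

A unit with activation probability $t>0$ contributes $ab$ to the integral, where $a=\ln\frac1t$ and $b=\ln\frac1{1-t}$. Since $ta\le1-t$ and $(1-t)b\le t$, we obtain the known inequality (Topsøe, 2001)
$$ab=tab+(1-t)ab\le(1-t)b+ta=h(t).$$
Summing over the units proves the last claim. ∎

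The next definition describes sets on which a small network cannot concentrate, except by giving substantial mass to a few points.

**Definition 12.** Let $L,d\ge1$ and $0\le\beta<1$. A set $S\subseteq\{0,1\}^n$ is *$(L,d,\beta)$-elusive* if for all $M\ge1$ and $\nu\in\mathcal N_M$ there is a set $B$ with $|B|\le(LM)^d$ and $\nu(S\setminus B)\le\beta$.

**Lemma 13.** *If $q$ is supported on an $(L,d,\beta)$-elusive set $S$, then*
$$\mathcal H_\varepsilon(q)\ge\frac1d\Psi_\varepsilon(q)-\tau\ln(Ln^2)-\ell\ln\frac1{1-\beta}.$$

*Proof.* Let $\|\mu-q\|\le\varepsilon$. Since $\Psi_\varepsilon(q)\le n^2$, we may assume $H(p)\le n^2$. Then $\nu_s\in\mathcal N_{n^2e^s}$ by Lemma 11. Put $c=\ln(Ln^2)$, and choose $B$ with $|B|\le e^{d(s+c)}$ and $\nu_s(S\setminus B)\le\beta$. The complement $A$ of $S\setminus B$ satisfies $q(A)=q(B)$, and hence
$$(1-\beta)e^{-\Lambda(s)}\le\mu(A)\le\min\{1,q(B)+\varepsilon\}\le e^{-\psi(d(s+c))}.$$
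Take logarithms and integrate over $0\le s\le\ell$. By Lemma 11,
$$H(p)\ge\frac1d\int_{dc}^\infty\psi(u)\,du-\ell\ln\frac1{1-\beta}.$$
The claim follows from $\int_0^{dc}\psi\le dc\tau$. ∎

### 5.2 Random Targets

We use the following result of Haussler (1995, Corollary 3). For any probability measure $p$ and $0<\eta\le1$, a class of $[0,1]$-valued functions of pseudo-dimension at most $v$ can be covered by at most $e(v+1)(2e/\eta)^v$ balls of radius $\eta$ in $L^1(p)$, with centers in the class.

The functions $z\mapsto\sigma(w^\top z+b)$ on $\{0,1\}^M$ have pseudo-dimension at most $M+1$. They arise by applying a monotone function to a vector space of that dimension (Anthony and Bartlett, 1999, Chapter 11).

**Lemma 14.** *Let $\gamma=2^{-n-2}$. There is an absolute constant $C>0$ such that, for each integer $1\le M\le2^n$, some set $\mathcal C_M\subseteq\Delta_n$ with $|\mathcal C_M|\le e^{Cn^2M}$ has a point within distance $\gamma$ of every $\nu\in\mathcal N_M$.*

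*Proof.* A finite union of closed balls is closed, so it suffices to cover networks with finite weights. The distance between two product distributions is at most the sum of the distances between their factors.

Round the hidden activation probabilities down to multiples of $\gamma/(2M)$. This changes the output distribution by at most $\gamma/2$. For each rounded distribution $p$, fix a cover as above with $\eta=\gamma/(2n)$, and replace the activation probability of each output unit by a nearest center. This changes the output distribution by at most another $\gamma/2$. The number of resulting distributions is at most
$$(3M/\gamma)^M\big[e(M+2)(4en/\gamma)^{M+1}\big]^n=e^{O(n^2M)}.\qquad∎$$

Put $K=4(C+2)$. In the next two proofs it suffices to consider integers $M\le2^n$, since the claims are trivial for larger $M$. We also use $\sum_{M\ge1}e^{-2n^2M}\le e^{-n^2}$.

**Proposition 15.** *Let $q$ be uniformly distributed on $\Delta_n$. With probability at least $1-e^{-n^2}$, the following holds for all $M\ge1$, $\nu\in\mathcal N_M$ and $t\in[0,1]$: if $t\nu\le q+4^{-n}$ entrywise, then $t\le Kn^2M2^{-n}$.*

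*Proof.* Write $t_M=Kn^2M2^{-n}$. Suppose that the claim fails for $M$ and $\nu$, and let $\tilde\nu\in\mathcal C_M$ be within $\gamma$ of $\nu$. Then $q\ge a$ entrywise, where
$$a(x)=\max\{0,\;t_M(\tilde\nu(x)-\gamma)-4^{-n}\}.$$
This vector depends only on $M$ and $\tilde\nu$, and its entries sum to $|a|\ge\frac34t_M-2^{-n}\ge t_M/2$.

The set $\{q\in\Delta_n:q\ge a\}$ is either empty or a copy of $\Delta_n$ scaled by $1-|a|$. Its probability is therefore at most
$$e^{-(2^n-1)|a|}\le e^{-Kn^2M/4}=e^{-(C+2)n^2M}.$$
A union bound over $\tilde\nu$ and $M$ completes the proof. ∎

**Proof of Theorem 6.** The upper bound follows from Theorem 4 and (1). For the lower bound, suppose that the first row $q$ of $P$ has the property in Proposition 15, and let $\|\mu-q\|\le4^{-n}$. Lemma 11 gives
$$e^{-\Lambda(s)}\le Kn^22^{-n}\max\{1,M(s)\}\qquad\text{for all }s\ge0. \tag{3}$$
We may assume $H(p)\le n^2$. Then $\Lambda(s)\ge\ell-\ln(Kn^4)-s$, and integration yields
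$$H(p)\ge\tfrac12\max\{0,\ell-\ln(Kn^4)\}^2=\tfrac12\ell^2-O(n\ln n).\qquad∎$$

**Proof of Proposition 8.** Constants in this proof may depend on $\alpha$. The Rényi entropy of $p$ is $\sum_jh_\alpha(p_j)$, where $h_\alpha(t)=\frac1{1-\alpha}\ln(t^\alpha+(1-t)^\alpha)$. On $[0,1/2]$, this function is increasing and of order $t^{\min\{\alpha,1\}}$. For $\alpha>1$, it is asymptotic to $\frac\alpha{\alpha-1}t$ as $t\to0$.

Apply Lemma 10 with $u_0=0$ and the strings listed by decreasing probability. Then $p_1=1$ and $p_j\le1/j$, which gives both upper bounds.

The lower bounds follow from (3). For $\alpha<1$, put $A=1+\sum_jp_j^\alpha$ and $e^s=A^{1/(1-\alpha)}$. Then
$$M(s)\le Ae^{\alpha s}=e^s,\qquad\Lambda(s)\le2Ae^{-(1-\alpha)s}=2.$$
Hence $A\ge(2^n/(e^2Kn^2))^{1-\alpha}$, as required.

For $\alpha>1$, we may assume $\sum_jp_j=O(n)$, since otherwise the bound already holds. Take $e^s=n$. Then $M(s)=O(n^2)$, so $\Lambda(s)\ge\ell-O(\ln n)$. The units with $p_j<1/n$ contribute $(1+o(1))\frac\alpha{\alpha-1}\Lambda(s)$ to the Rényi entropy. ∎

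**Proposition 16.** *Let $n\ge5$. A uniformly random set $S$ of a given size $N\le2^n/n$ is $(Kn^3,1,4/n)$-elusive with probability at least $1-e^{-n^2}$.*

*Proof.* Fix $M$ and $\tilde\nu\in\mathcal C_M$. Let $\theta=1/(Kn^3M)$ and $B=\{x:\tilde\nu(x)>\theta\}$, so that $|B|\le Kn^3M$. We have $e^u\le1+2u$ on $[0,1]$, and $\Pr(A\subseteq S)\le n^{-|A|}$ for every fixed set $A$. Expanding the product below therefore gives
$$\mathbb E\,e^{\tilde\nu(S\setminus B)/\theta}\le\mathbb E\prod_{x\notin B}\Big(1+\frac{2\tilde\nu(x)}\theta1_S(x)\Big)\le\prod_{x\notin B}\Big(1+\frac{2\tilde\nu(x)}{n\theta}\Big)\le e^{2/(n\theta)}.$$
By Markov's inequality, $\tilde\nu(S\setminus B)>3/n$ has probability at most $e^{-1/(n\theta)}=e^{-Kn^2M}$. Take a union bound over $\tilde\nu$ and $M$. Passing from $\mathcal C_M$ to $\mathcal N_M$ adds at most $\gamma\le1/n$ to the mass of $S\setminus B$. ∎

**Proof of Theorem 7(a).** For $n\ge5$, combine Theorem 4, Lemma 13 and Proposition 16, noting that $\ell\ln\frac1{1-4/n}=O(1)$. For $n<5$, both $\mathcal H_\varepsilon$ and $\Psi_\varepsilon$ are $O(1)$. ∎

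**Proof of Theorem 5.** By (1), every kernel satisfies $\Psi_\varepsilon(P)\le\tau\ell-\tau^2/2+2$. Theorem 4 thus gives the upper bound.

For the lower bound, take $S$ as in Theorem 7(a) with $N=\lfloor2^n/n\rfloor$, and let all rows of $P$ be uniform on $S$. Since $\ln N\ge\ell-\ln(2n)$, equation (1) gives
$$\Psi_\varepsilon(P)\ge\tau\ell-\tfrac12\tau^2-\tau\ln(2n)-2.\qquad∎$$

### 5.3 Codes

Suppose that part of the noise in a network is resampled. Threshold units change with small probability, so an output that stays in a code often does not change at all. We will see that a small network can behave in this way only if some outputs have large probability.

Put $\kappa_2=1/3$ and $\kappa_T=T^{-1/2}$ for integers $T\ge3$. The case $T\ge3$ of the next lemma is the argument of Peres (2004), extended to product spaces by Blais, O'Donnell and Wimmer (2010).

**Lemma 17.** *Let $U$ be a finite vector of independent real random variables, and let $f(U)$ be the indicator of $w^\top U+b>0$. Obtain $U'$ by resampling each coordinate independently with probability $1/T$. Then $\Pr(f(U)\ne f(U'))\le\kappa_T$.*

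*Proof.* We can generate $U'$ by assigning the coordinates independently and uniformly to $T$ groups, and then resampling a uniformly chosen group. Condition on the assignment.

For $T\ge3$, draw two independent copies of each group and select between them with a uniform vector $\omega\in\{\pm1\}^T$. Given the copies, $2f-1$ is a threshold function $g(\omega)$, so it is nondecreasing or nonincreasing in each coordinate. Flipping $\omega_i$ therefore changes $g$ with probability $|\mathbb E[g\omega_i]|$. By the Cauchy–Schwarz and Bessel inequalities, these probabilities sum to at most $\sqrt T$. Their average is at most $\kappa_T$.

For $T=2$, write the two weighted group sums as nondecreasing functions of independent uniform variables $u,v\in(0,1)$. The region $\{f=0\}$ of the unit square is closed under decreasing either coordinate. Let $\phi(u)$ and $\chi(v)$ be the lengths of its vertical and horizontal sections. Integrating $1$ and $2u$ over the region gives $\int\chi=\int\phi$ and $\int\chi^2=\int2u\phi(u)\,du$. The probability of a change is thus
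$$\int\phi(1-\phi)+\int\chi(1-\chi)=\int_0^1\big(2(1-u)\phi(u)-\phi(u)^2\big)\,du\le\int_0^1(1-u)^2\,du=\tfrac13.\qquad∎$$

We also need the orthogonal decomposition $g=\sum_Jg_J$ of a square-integrable function of $U$, indexed by the sets $J$ of coordinates (see O'Donnell, 2014, Chapter 8). With $\rho=1-1/T$, it satisfies
$$\mathbb E[g(U)g(U')]=\sum_J\rho^{|J|}\,\mathbb Eg_J^2,\qquad\sum_J\mathbb Eg_J^2=\mathbb Eg^2,\qquad\mathbb Eg_J^2\le\mathbb E\big[\mathbb E[g\mid U_J]^2\big]. \tag{4}$$

**Proposition 18.** *Let distinct points of $S$ have Hamming distance at least $\delta n$. Suppose that the integers $T\ge2$ and $d\ge1$ satisfy*
$$\eta:=1-\kappa_T/\delta-(1-1/T)^{d+1}>0.$$
*Then $S$ is $(24n^2/\eta,\;d,\;1-\eta/4)$-elusive.*

*Proof.* There are finitely many sets $B$, so the required property of $\nu$ is preserved under limits. We may thus assume that $\nu$ is computed with finite weights and an integer number $M\ge1$ of hidden units. Let $Z\sim p$ be the hidden state. Write the output $X_i$ as the indicator of $w_i^\top Z+b_i+\xi_i>0$, with independent standard logistic variables $\xi_i$. Put $U=(Z,\xi)$, and let $X'$ be the output computed from $U'$.

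Set $\theta=\frac\eta2\,(2(M+n+1))^{-d}$. Let $B$ consist of all strings within Hamming distance $d$ of some $x$ with $\nu(x)>\theta$. Then
$$|B|\le(n+1)^d/\theta\le(24n^2M/\eta)^d.$$

Consider a set $J$ of at most $d$ coordinates of $U$, consisting of hidden units $J_1$ and output noise variables $J_2$. For $x\notin B$, the event that $X$ agrees with $x$ outside $J_2$ has probability at most $2^{|J_2|}\theta$. This event does not involve $\xi_{J_2}$. Hence
$$\Pr(X=x\mid U_J)\le\frac{2^{|J_2|}\theta}{p(Z_{J_1})},$$
where $p(Z_{J_1})$ is the marginal probability of the observed value of $Z_{J_1}$. The conditional probabilities sum to one over $x$, and $\mathbb E[1/p(Z_{J_1})]=2^{|J_1|}$. It follows that
$$\sum_{x\notin B}\mathbb E\big[\Pr(X=x\mid U_J)^2\big]\le2^d\theta.$$

There are at most $(M+n+1)^d$ such sets $J$. Apply (4) to the indicator of $X=x$, separate the terms with $|J|\le d$, and sum over $x\notin B$. This gives
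$$\Pr(X=X'\notin B)\le\eta/2+\rho^{d+1}.$$

By Lemma 17, the expected Hamming distance between $X$ and $X'$ is at most $\kappa_Tn$. They are therefore distinct points of $S$ with probability at most $\kappa_T/\delta$. Both have distribution $\nu$, so
$$2\nu(S\setminus B)-1\le\Pr(X,X'\in S\setminus B)\le\kappa_T/\delta+\eta/2+\rho^{d+1}=1-\eta/2.$$
Thus $\nu(S\setminus B)\le1-\eta/4$. ∎

**Proof of Theorem 7(b) and (c).** For (b), take $T=d=\lceil4/\delta^2\rceil\le5/\delta^2$ in Proposition 18. Then $\eta\ge\frac12-\frac1e>\frac18$, and Lemma 13 gives the claim.

For (c), take $T=2$ and $d=1$. Then $\eta=\frac34-\frac1{3\delta}>0$. Lemma 13 gives the lower bound, and Theorem 4 gives the upper bound. ∎

## 6. Conclusions

A shallow stochastic feedforward network needs asymptotically $\frac{\ln2}{2}n^2$ bits of hidden entropy to approximate a typical kernel with $n$ output bits arbitrarily well. No increase in width lowers this amount. The rule that the last active unit prevails, which Montúfar (2015) used to build networks with few units, attains it with the optimal constant.

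Proposition 3 shows where the cost comes from. Independent hidden units with $n+O(\log n)$ bits of entropy suffice once one deterministic layer is inserted before the output. The quadratic growth is therefore caused by decoding the noise in a single layer. This separates one hidden layer from two even at unlimited width, where both architectures approximate the same kernels.

Two quantitative questions remain open. We do not know the second-order term in Theorems 5 and 6. We also do not know the least relative distance at which Theorem 7(c) holds. It is at least $1/4$: a product $S=S_0\times S_0$ of codes of constant rate can have relative distance arbitrarily close to $1/4$, and two networks side by side generate its uniform distribution with entropy $\frac14\ln^2|S|+O(n\ln n)$.
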